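\documentclass[aps,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\shc}{\operatorname{shc}}
\newcommand{\Ckey}{C_{\operatorname{key}}}
\newcommand{\Cpriv}{C_{\operatorname{priv}}}
\allowdisplaybreaks

\begin{document}

\title{A convex set of collective attacks need not have a worst case\\
for one-way key distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Upper bounds on secret key rates are usually proved by exhibiting one attack
that fits the observed data and bounding the key that could be distilled if
that attack were known. We show that this method can be loose by an
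arbitrarily large factor, even when the set of attacks is convex. The setting
is a compound quantum wiretap source with fixed marginal, in which Bob holds a
quantum system and public communication goes only from Alice to Bob. For every
$m\geq2$ and $\delta\in(0,1)$, we construct $m$ finite-dimensional attacks and
let Eve choose among them at random in each round, remembering her choice.
Whatever distribution she uses, Alice and Bob could distill at least
$1-\delta$ key bits per round if they knew it. The optimal rate against all
distributions lies between $(1-\delta)/m$ and $(1+\delta)/m$. The same bounds
hold for private communication. An arbitrarily large gap also occurs for the
full set of collective attacks consistent with the data of a
prepare-and-measure scheme, with mixed signal states and a quantum memory for
Bob. By contrast, such mixtures show no gap if Bob and Eve are both classical,
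and in finite dimensions the gap never separates a positive rate from zero.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A security proof for quantum key distribution (QKD) has to cover every attack
that agrees with what Alice and Bob observe. For collective attacks, Khatri,
Kaur, Guha, and Wilde \cite{KKGW19} cast this problem as key distillation from
a \emph{compound wiretap source with fixed marginal}. Alice, Bob, and Eve
share many copies of a state $\rho_{XBE}^{s}$ with $X$ classical. The marginal
$\rho_{XB}$ is known, while the attack $s$ is known only to lie in a set
$\mathcal{S}$. They stressed that this differs from the known-attack problem
of Devetak and Winter \cite{DW05}, and they proved that
$I(X;B)-\sup_{s}I(X;E)_{s}$ is achievable nonetheless. As far as the
Devetak--Winter rate is concerned, then, it costs nothing to be ignorant of
the attack.

That rate is not optimal in general, because Alice can process her data in
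blocks before reconciliation. In this paper, we ask whether ignorance of the
attack is still free for the \emph{optimal} rate. Let $\Ckey(\mathcal{S})$ be
the largest one-way key rate that is secure against all of $\mathcal{S}$, and
let $\Ckey(s)$ be the largest rate when $s$ is known. Then
\begin{equation}
\Ckey(\mathcal{S})\leq\inf_{s\in\mathcal{S}}\Ckey(s), \label{eq:maxmin}
\end{equation}
and we call $s$ a \emph{worst-case attack} if $\Ckey(s)=\Ckey(\mathcal{S})$.
Inequalities of the form \eqref{eq:maxmin} underlie the usual upper bounds on
QKD rates \cite{MCL06,CFH21,SBE26}.

There are two reasons to expect equality. First, the marginal is fixed, so
that a protocol which is reliable under one attack is reliable under all of
them. Second, the sets that arise in QKD are convex in a strong sense. Given
$m$ attacks, Eve can pick attack $j$ with probability $t_{j}$, independently
in each round, and keep a record of $j$. We call this the \emph{flagged
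mixture} $t$, and we write $\Delta_{m}$ for the set of all such mixtures. If
Bob and Eve are both classical, then the minimax theorem does give equality in
\eqref{eq:maxmin} for $\mathcal{S}=\Delta_{m}$
(Proposition~\ref{prop:classical}).

Our main result is that the two sides can differ by any factor when Bob and
Eve hold quantum systems. For every $m\geq2$ and $\delta\in(0,1)$, we
construct $m$ finite-dimensional attacks with a common marginal such that
\begin{equation}
\inf_{t\in\Delta_{m}}\Ckey(t)\geq1-\delta,\qquad
\Ckey(\Delta_{m})\leq\frac{1+\delta}{m}. \label{eq:intro}
\end{equation}
The same example works for private communication (Theorem~\ref{thm:main}). We
also obtain these bounds when the uncertainty set consists of \emph{all}
channels consistent with the data of a prepare-and-measure scheme and Eve
holds the entire environment (Theorem~\ref{thm:qkd}). That scheme uses mixed
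signal states, and Bob keeps his systems in a quantum memory. In the other
direction, we prove that in finite dimensions one side of \eqref{eq:maxmin}
vanishes only if the other does (Proposition~\ref{prop:positive}). Single
attacks therefore determine whether the one-way key rate is positive, although
they can overestimate its value by any factor.

The example has two independent parts. The first is classical. It offers one
key bit against each of the $m$ attacks, but Alice must choose which attack to
defend against, and the $m$ rates cannot sum to much more than one. This part
alone is not a counterexample, because Eve can mix the attacks. The second
part consists of qubits and makes mixing unprofitable. Under each of the $m$
attacks, Eve's qubits are at least as informative as Bob's at every
blocklength. Under a mixture, two rounds are often attacked differently, and
Bob can then read a correlation between them better than Eve can. Thus Alice
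can handle each mixture if she knows it, while an Eve who secretly commits to
one of the $m$ attacks holds her to a rate of about $1/m$.

Section~\ref{sec:qkd} presents the consequence for QKD.
Section~\ref{sec:compound} defines the capacities and proves
\eqref{eq:intro}, and Section~\ref{sec:limits} gives the two results that
limit the gap. We discuss earlier work in Section~\ref{sec:history} and list
open questions in Section~\ref{sec:conclusion}. The appendices contain three
technical proofs. Throughout, alphabets are finite, Hilbert spaces are
finite-dimensional, $\log$ is the binary logarithm, and $\pi$ denotes a
maximally mixed state.

\section{Worst-case attacks in quantum key distribution}
\label{sec:qkd}

We start with the application to QKD. Its proof uses Theorem~\ref{thm:main}
and Proposition~\ref{prop:converse}, which are established in the next
section.

\subsection{Prepare-and-measure setting}

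A scheme is specified by a finite ensemble $\{p(x),\alpha_{A}^{x}\}_{x}$. The
states may be mixed, and Alice knows only the label $x$. Eve applies an
isometric extension of one channel $\mathcal{N}_{A\rightarrow\widetilde{B}}$
to every signal and keeps the environment $\widetilde{E}$. Following
\cite{KKGW19}, we treat parameter estimation as exact. We let Bob perform full
tomography on the sampled rounds, so that the output states
$\omega_{\widetilde{B}}^{x}$ become known. The uncertainty set is the convex
set
\begin{equation}
\mathcal{S}=\{\mathcal{N}_{A\rightarrow\widetilde{B}}:
\mathcal{N}(\alpha_{A}^{x})=\omega_{\widetilde{B}}^{x}\text{ for all }x\}.
\label{eq:qkd-set}
\end{equation}
Bob stores the remaining systems, and he may measure them jointly after
receiving Alice's public message.

\begin{theorem}
\label{thm:qkd}
Fix an integer $m\geq2$ and $\delta\in(0,1)$. There are a finite ensemble of
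finite-dimensional signal states and a family of output states such that the
set \eqref{eq:qkd-set} is nonempty and the one-way key capacities satisfy
\begin{equation}
\inf_{\mathcal{N}\in\mathcal{S}}\Ckey(\mathcal{N})\geq1-\delta,\qquad
\Ckey(\mathcal{S})\leq\frac{1+\delta}{m}.
\end{equation}
\end{theorem}

\subsection{Construction of the scheme}

The idea is to force Eve to forward one of $m$ registers, without Bob being
able to tell which. The other $m-1$ registers let her open one of $m$
ciphertexts. The forcing is supplied by the following lemma, proved in
Appendix~\ref{app:rigid}.

\begin{lemma}
\label{lem:rigid}
Let $A=BA_{1}\cdots A_{m}D$, where each $A_{j}$ is a copy of a system $R$ of
dimension at least two. Let $\mathcal{N}_{j}$ be the channel that outputs
$BA_{j}$, relabeled as $BR$, and let $\mathcal{V}$ be the space of operators
$Y$ with $\mathcal{N}_{1}(Y)=\cdots=\mathcal{N}_{m}(Y)$. A channel from $A$ to
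$BR$ agrees with $\mathcal{N}_{1}$ on $\mathcal{V}$ if and only if it equals
$\mathcal{N}_{t}\coloneqq\sum_{j}t_{j}\mathcal{N}_{j}$ for some
$t\in\Delta_{m}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:qkd}]
Take the example of Theorem~\ref{thm:main} with $\delta/2$ in place of
$\delta$. Write $\rho_{B}^{x}$ and $\rho_{E}^{x,j}$ for its marginals, and set
$d=\dim E$. One-way capacities depend on these marginals only.

\emph{Signal states.} Let $D=D_{1}\cdots D_{m}$ consist of $m$ copies of $E$.
Draw $r\in\mathbb{Z}_{m}$ and keys $k_{a,j}\in\mathbb{Z}_{d}^{2}$, for
$a,j\in\{1,\ldots,m\}$, independently and uniformly. Prepare
\begin{enumerate}
\item $B$ in the state $\rho_{B}^{x}$,
\item each $A_{a}$ in the basis state $|r+a,k_{a,1},\ldots,k_{a,m}\rangle$,
\item each $D_{j}$ in the state $\rho_{E}^{x,j}$, conjugated by the
Heisenberg--Weyl operator with index $\sum_{a\neq j}k_{a,j}$.
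\end{enumerate}
The \emph{data state} $\alpha_{A}^{x}$ is the average of this preparation over
$r$ and the keys. It lies in $\mathcal{V}$, because
$\mathcal{N}_{j}(\alpha_{A}^{x})=\rho_{B}^{x}\otimes\pi_{R}$ for every $j$.

The space $\mathcal{V}$ contains the identity and is closed under adjoints, so
it is spanned by finitely many states. Call these the \emph{test states}. With
probability $\zeta>0$, Alice sends a uniformly random test state, and
otherwise she sends a uniformly random data state. Set $\widetilde{B}=BR$, and
let the observed outputs be those of $\mathcal{N}_{1}$. By
Lemma~\ref{lem:rigid}, $\mathcal{S}=\{\mathcal{N}_{t}:t\in\Delta_{m}\}$.

\emph{Eve's states.} Let $S_{j}$ be the unitary that routes $BA_{j}$ to Bob
and the other registers to Eve. Then
$\sum_{j}\sqrt{t_{j}}\,|j\rangle_{F}\otimes S_{j}$ is an isometric extension
of $\mathcal{N}_{t}$, with $F$ held by Eve. In each term of a data state, the
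registers $A_{1},\ldots,A_{m}$ are in distinct basis states, since their
labels $r+a$ differ. Hence $\Tr_{BR}[S_{j}\alpha_{A}^{x}S_{j'}^{\dag}]=0$ for
$j\neq j'$, and $F$ is classical in Eve's reduced state.

Given $F=j$, Eve has every share of the key for $D_{j}$ and can decrypt it.
For $j'\neq j$, the key for $D_{j'}$ contains the share $k_{j,j'}$, which she
lacks and which is used nowhere else. These other ciphertexts are therefore
maximally mixed and independent of the rest of her system. So in a data round,
up to an $x$-independent unitary and an ancilla whose state depends only on
$F$, Eve holds exactly the flagged mixture $t$ of the example.

\emph{Known attack.} Alice announces the test rounds and uses only the data
rounds. This gives
$\Ckey(\mathcal{N}_{t})\geq(1-\zeta)\Ckey(t)\geq(1-\zeta)(1-\delta/2)$.

\emph{Unknown attack.} Consider a protocol with $n$ rounds, key $K$, and
public message $T$. Let $\Xi$ record whether a round is a test round and, if
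so, which test state was sent. Feed the example with Alice's label $x$ in the
data rounds and with a fixed letter in the test rounds. Given $\Xi^{n}$, the
test rounds produce fixed states in both the example and the scheme, and the
data rounds are equivalent. Thus
\begin{align}
H(K|B^{n}T\Xi^{n})&=H(K|\widetilde{B}^{n}T\Xi^{n})\leq H(K|\widetilde{B}^{n}T),\\
H(K|E^{n}T\Xi^{n})_{j}&=H(K|\widetilde{E}^{n}T\Xi^{n})_{\mathcal{N}_{j}}
\geq H(K|\widetilde{E}^{n}T)_{\mathcal{N}_{j}}-nH(\Xi).
\end{align}
Apply \eqref{eq:sum} with $(T,\Xi^{n})$ as the public variable, and then apply
\eqref{eq:fano} to the protocol. We obtain
$\Ckey(\mathcal{S})\leq(1+\delta/2)/m+H(\Xi)$. It remains to choose
$\zeta\leq\delta/2$ so small that $H(\Xi)\leq\delta/(2m)$.
\end{proof}

\section{Known and unknown attacks on a compound wiretap channel or source
with fixed marginal}
\label{sec:compound}

\subsection{Setting}

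We use the models of \cite[Secs.~III and IV]{KKGW19}. A compound wiretap
channel with fixed marginal is a family of maps $x\mapsto\rho_{BE}^{x,s}$,
indexed by $s\in\mathcal{S}$, such that $\rho_{B}^{x,s}$ does not depend on
$s$. Drawing $x$ from a distribution $p_{X}$ turns it into a source. Given $m$
attacks and a probability vector $t\in\Delta_{m}$, the flagged mixture is
\begin{equation}
x\mapsto\sum_{j=1}^{m}t_{j}\,\rho_{BE}^{x,j}\otimes|j\rangle\!\langle j|_{F}.
\end{equation}
We count $F$ as part of Eve's system and identify attack $j$ with the $j$th
vertex of $\Delta_{m}$.

A protocol of blocklength $n$ consists of a joint distribution of
$(K,T,X^{n})$ and a measurement on $B^{n}T$ with outcome $\hat{K}$. Here $K$
takes values in a set $\mathcal{K}$, the variable $T$ is public, and $X^{n}$
is the channel input. The protocol has error $\varepsilon$ if
$\Pr[\hat{K}\neq K]\leq\varepsilon$ and, for each $s\in\mathcal{S}$, there is
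a state $\sigma^{s}$ with
\begin{equation}
\tfrac{1}{2}\left\Vert\rho_{KTE^{n}}^{s}-\pi_{K}\otimes\sigma_{TE^{n}}^{s}
\right\Vert_{1}\leq\varepsilon.
\end{equation}
In \emph{key distillation}, $X^{n}$ has distribution $p_{X}^{\otimes n}$, and
Alice generates $K$ and her message $T$ from it. In \emph{private
communication}, $K$ is a uniform message, $T$ is public randomness independent
of $K$, and Alice generates $X^{n}$ from them. The capacities
$\Ckey(\mathcal{S})$ and $\Cpriv(\mathcal{S})$ are the suprema of the limiting
rates $\frac{1}{n}\log|\mathcal{K}|$ attainable with
$\varepsilon\rightarrow0$ as $n\rightarrow\infty$. We write $C$ for either
one, and $C(s)$ for $C(\{s\})$.

We need two published results. The first is achievability. For any joint
distribution of finite-valued $(U,T,X^{n})$,
\begin{equation}
C(\mathcal{S})\geq\inf_{s\in\mathcal{S}}\frac{1}{n}
\left[I(U;B^{n}|T)-I(U;E^{n}|T)_{s}\right], \label{eq:ach}
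\end{equation}
provided that $X^{n}\sim p_{X}^{\otimes n}$ in the case of $\Ckey$, and that
$U$ is independent of $T$ in the case of $\Cpriv$. This is the first-order
part of the coding theorems of \cite[Secs.~III--V]{KKGW19}, applied with input
$U$ and outputs $B^{n}T$ and $E^{n}T$. See also \cite{DW05,Dev05,CWY04} for a
known attack and \cite[Theorem~8]{BJ16} for compound sources.

The second is the continuity bound of \cite{Win16}. If two states of $YZ$ are
within normalized trace distance $u\leq1$, then their values of $H(Y|Z)$
differ by at most $2u\log\dim Y+g(u)$, where
$g(u)\coloneqq(1+u)\log(1+u)-u\log u\leq2$. With Fano's inequality, it shows
that a protocol with error $\varepsilon$ satisfies
\begin{equation}
H(K|B^{n}T)\leq\varepsilon\log|\mathcal{K}|+1,\qquad
H(K|E^{n}T)_{s}\geq(1-2\varepsilon)\log|\mathcal{K}|-2
\quad\text{for all }s\in\mathcal{S}. \label{eq:fano}
\end{equation}

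\subsection{An example with an arbitrarily large gap}

\begin{theorem}
\label{thm:main}
Fix an integer $m\geq2$ and $\delta\in(0,1)$. There are $m$ attacks with a
finite input alphabet, finite-dimensional outputs, and a common marginal for
Bob, whose flagged mixtures satisfy
\begin{equation}
1-\delta\leq\inf_{t\in\Delta_{m}}C(t)\leq1,\qquad
\frac{1-\delta}{m}\leq C(\Delta_{m})\leq\frac{1+\delta}{m}.
\end{equation}
This holds for $C=\Cpriv$, and for $C=\Ckey$ with $p_{X}$ uniform.
\end{theorem}

The quantum part of the example is provided by the next lemma, which we prove
in Appendices~\ref{app:order} and~\ref{app:qubits}. Let
$\Gamma\coloneqq\{1,i,-1,-i\}$.

\begin{lemma}
\label{lem:qubits}
Fix $m\geq2$ and $\eta\in(0,1)$. There are $\gamma>0$ and qubit states
$\beta^{c},\tau_{1}^{c},\ldots,\tau_{m}^{c}$, for $c\in\Gamma$, with the
following properties.
\begin{enumerate}
\item[(a)] Let $K,Y,c_{1},\ldots,c_{r}$ be classical variables with any joint
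distribution, where $r$ is arbitrary. Conditioned on them, let $Q$ be in the
state $\bigotimes_{a}\beta^{c_{a}}$, and let $\hat{Q}$ be in the state
$\bigotimes_{a}\tau_{j}^{c_{a}}$ for one fixed $j$. Then
$H(K|Y\hat{Q})\leq H(K|YQ)$.

\item[(b)] Let $c,c'\in\Gamma$ and $U\in\{1,-1\}$ be independent and uniform,
and set $T=U\bar{c}c'$. Let $\chi$ be the mutual information, conditioned on
$T$, between $U$ and two qubits in the state $\beta^{c}\otimes\beta^{c'}$.
Define $\chi_{jk}$ in the same way from $\tau_{j}^{c}\otimes\tau_{k}^{c'}$.
Then $\chi-\sum_{j,k}t_{j}t_{k}\chi_{jk}\geq\gamma$ for every $t\in\Delta_{m}$
with $\max_{j}t_{j}\leq1-\eta$.
\end{enumerate}
\end{lemma}

We now define the example. Apply Lemma~\ref{lem:qubits} with $\eta=\delta/2$,
and choose integers
\begin{equation}
N\geq2/\gamma,\qquad\ell\geq m/\delta,\qquad L\geq2m\ell^{2}/\delta.
\end{equation}
An input letter $x$ consists of a binary $m\times L$ matrix $y$ and a string
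$(c_{1},\ldots,c_{N})\in\Gamma^{N}$.

The channel takes $\ell+1$ samples from the matrix, each with one entry from
every row. That is, it draws independent uniform column indices $G_{j}^{k}$,
for $j\in\{1,\ldots,m\}$ and $k\in\{0,\ldots,\ell\}$, and sets
$V_{j}^{k}\coloneqq y(j,G_{j}^{k})$. Let $G$ denote all of the indices, let
$V^{k}\coloneqq(V_{1}^{k},\ldots,V_{m}^{k})$, and let $V_{-j}^{k}$ be this
vector with entry $j$ removed. Let
\begin{equation}
W^{k}\coloneqq(V_{2}^{k}\oplus V_{1}^{k},\ldots,V_{m}^{k}\oplus V_{1}^{k}),
\end{equation}
which determines $V^{k}$ up to a flip of all its bits. The outputs are
\begin{align}
\text{Bob:}&\quad G,\ V^{0},\ \text{and }
\beta^{c_{1}}\otimes\cdots\otimes\beta^{c_{N}},\\
\text{Eve, under attack }j\text{:}&\quad G,\ V_{-j}^{0},\ W^{1},\ldots,W^{\ell},
\ \text{and }\tau_{j}^{c_{1}}\otimes\cdots\otimes\tau_{j}^{c_{N}}.
\end{align}
Bob's output does not depend on $j$, and Alice does not learn $G$.

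\subsection{Achievable rates}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
In each choice below, the input is uniform and $U$ is independent of $T$, so
that \eqref{eq:ach} applies to both capacities.

\emph{Using row $j$.} Take one letter, and set $U=y(j,1)$ and
$T=(y(j,a)\oplus y(j,1))_{a=2}^{L}$. Bob recovers $U$ from $V_{j}^{0}$, $G$,
and $T$.

Suppose that Eve applies attack $j$, and that in every row other than $j$ the
$\ell+1$ indices are distinct. Then the bits $V_{a}^{k}$ with $a\neq j$ are
independent, uniform, and independent of row $j$. Eve's bits are equivalent to
the bits $V_{a}^{0}$ and $V_{a}^{k}\oplus V_{j}^{k}$, for $a\neq j$ and
$k\geq1$, and so they too are independent of row $j$. The same is true of her
qubits. A repeated index occurs with probability at most
$m\ell^{2}/L\leq\delta/2$. Hence $I(U;E|T)_{j}\leq\delta/2$. Under any other
attack Eve learns at most one bit, and therefore
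\begin{equation}
I(U;B|T)-I(U;E|T)_{t}\geq t_{j}(1-\delta/2). \label{eq:row}
\end{equation}
If $t_{j}>1-\delta/2$ for some $j$, this gives $C(t)\geq1-\delta$.

\emph{Using the qubits.} Otherwise $\max_{j}t_{j}\leq1-\delta/2$. Take two
letters, pair their $N$ qubits position by position, and define $(U,T)$ for
each pair independently as in Lemma~\ref{lem:qubits}(b). Eve's two flags equal
$(j,k)$ with probability $t_{j}t_{k}$, independently of Alice's variables.
Given the flags, the $N$ pairs are independent. Thus
\begin{equation}
C(t)\geq\frac{N}{2}\Big(\chi-\sum_{j,k}t_{j}t_{k}\chi_{jk}\Big)
\geq\frac{N\gamma}{2}\geq1.
\end{equation}

\emph{Unknown attack.} Take $m$ letters and use row $j$ of the $j$th one.
Summing \eqref{eq:row} over $j$ gives $C(\Delta_{m})\geq(1-\delta/2)/m$.
\end{proof}

\subsection{Upper bounds}

Alice would like to use every row at once and add the resulting key bits. The
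variables $W^{k}$ prevent this: if she makes two rows readable for Bob, Eve
learns the sum of their key bits. The next proposition shows that no block
code avoids the obstruction, even with the help of the qubits.

\begin{proposition}
\label{prop:converse}
In the above example, for every $n$ and every joint distribution of
$(K,T,X^{n})$,
\begin{align}
H(K|E^{n}T)_{j}&\leq n+H(K|B^{n}T)\quad\text{for each }j, \label{eq:single}\\
\sum_{j=1}^{m}H(K|E^{n}T)_{j}&\leq(1+\delta)n+2m\,H(K|B^{n}T). \label{eq:sum}
\end{align}
\end{proposition}

\begin{proof}
From now on, $G$, $V_{j}^{k}$, and $W^{k}$ refer to all $n$ rounds, so that
$V_{j}^{k}$ is a string of $n$ bits. Let $Q$ denote Bob's $nN$ qubits, and set
\begin{equation}
Z\coloneqq(G,T,Q),\qquad V\coloneqq V^{0},\qquad
f\coloneqq H(K|VZ)=H(K|B^{n}T).
\end{equation}
We repeatedly use strong subadditivity and the fact that a classical variable
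has nonnegative entropy conditioned on any quantum system.

\emph{Step 1: replace Eve's qubits by Bob's.} Apply Lemma~\ref{lem:qubits}(a),
with $Y$ consisting of $T$ and Eve's classical outputs. It gives
\begin{equation}
H(K|E^{n}T)_{j}\leq H(K|V_{-j}W^{1}\cdots W^{\ell}Z). \label{eq:replace}
\end{equation}
The right-hand side is at most $H(K|V_{-j}Z)\leq H(V_{j})+f\leq n+f$, which
proves \eqref{eq:single}.

\emph{Step 2: select a second sample.} By the chain rule,
\begin{equation}
\sum_{k=1}^{\ell}I(V;W^{k}|W^{1}\cdots W^{k-1}Z)\leq H(V)\leq mn.
\end{equation}
Fix $k$ for which the summand is at most $mn/\ell\leq\delta n$. Set
$V'\coloneqq V^{k}$ and $Z'\coloneqq(W^{1},\ldots,W^{k-1},Z)$. Since $V'$ is
equivalent to $W^{k}$ together with the $n$ bits $V_{1}^{k}$,
\begin{equation}
I(V;V'|Z')\leq I(V;W^{k}|Z')+n\leq(1+\delta)n. \label{eq:pin}
\end{equation}

\emph{Step 3: exchange the samples.} The indices are independent, identically
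distributed, and independent of $(K,T,X^{n},Q)$. Exchanging $G_{j}^{0}$ with
$G_{j}^{k}$ in all rounds therefore preserves the joint state. This exchange
swaps $V_{j}$ with $V_{j}'$, leaves $V_{-j}$ and $W^{1},\ldots,W^{k-1}$
unchanged, and merely relabels the register $G$. Applying it to one row, or to
all rows, we find that
\begin{equation}
H(K|V_{j}'V_{-j}Z)=f,\qquad H(V_{j}'|V_{-j}Z')=H(V_{j}|V_{-j}Z'),\qquad
H(V'|Z')=H(V|Z'). \label{eq:swap}
\end{equation}

\emph{Step 4: sum over the attacks.} Put $Z_{j}\coloneqq(V_{-j},Z')$. Both
$H(K|V_{j}Z_{j})$ and $H(K|V_{j}'Z_{j})$ are at most $f$. Starting from
\eqref{eq:replace},
\begin{align}
H(K|E^{n}T)_{j}\leq H(K|Z_{j})
&\leq I(KV_{j}';V_{j}|Z_{j})+H(K|V_{j}Z_{j})\\
&\leq I(V_{j}';V_{j}|Z_{j})+H(K|V_{j}'Z_{j})+H(K|V_{j}Z_{j})\\
&\leq H(V_{j}|V_{-j}Z')-H(V_{j}'|VZ')+2f,
\end{align}
where the last line uses \eqref{eq:swap}. The chain rule and strong
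subadditivity give
\begin{equation}
\sum_{j}H(V_{j}|V_{-j}Z')\leq H(V|Z')=H(V'|Z'),\qquad
\sum_{j}H(V_{j}'|VZ')\geq H(V'|VZ').
\end{equation}
Hence $\sum_{j}H(K|E^{n}T)_{j}\leq I(V;V'|Z')+2mf$, and \eqref{eq:sum} follows
from \eqref{eq:pin}.
\end{proof}

\medskip

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Insert \eqref{eq:fano} into Proposition~\ref{prop:converse}. A protocol with
error $\varepsilon$ against attack $j$ satisfies
$(1-3\varepsilon)\log|\mathcal{K}|\leq n+3$. A protocol with error
$\varepsilon$ against all $m$ attacks satisfies
\begin{equation}
(1-4\varepsilon)\log|\mathcal{K}|\leq\frac{(1+\delta)n}{m}+4.
\end{equation}
Dividing by $n$ and taking limits gives $C(j)\leq1$ and
$C(\Delta_{m})\leq(1+\delta)/m$.
\end{proof}

\section{Limits on the gap}
\label{sec:limits}

The first observation is a routine consequence of the classical single-letter
formulas. We include it to show that Theorem~\ref{thm:main} has no fully
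classical counterpart.

\begin{proposition}
\label{prop:classical}
Consider $m$ attacks with a common marginal for Bob. If $B$ and $E$ are both
classical, then $C(\Delta_{m})=\min_{t\in\Delta_{m}}C(t)$.
\end{proposition}

\begin{proof}
Each admissible choice of $(U,T,X)$ with $n=1$ defines a vector $v$ with
entries $v_{j}=I(U;B|T)-I(U;E|T)_{j}$. Its rate under the mixture $t$ is
$t\cdot v$. For classical systems, $C(t)$ is the supremum of these
single-letter rates, by \cite{AC93} for $\Ckey$ and by \cite{CK78} for
$\Cpriv$. Let $\mathcal{R}$ be the closed convex hull of the vectors $v$.
Using different choices on different letters of a block in \eqref{eq:ach}, and
then the minimax theorem, we get
\begin{equation}
C(\Delta_{m})\geq\max_{v\in\mathcal{R}}\min_{t}\,t\cdot v
=\min_{t}\max_{v\in\mathcal{R}}\,t\cdot v=\min_{t}C(t).
\end{equation}
The opposite inequality holds by definition.
\end{proof}

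\medskip

The second observation needs no convexity. It rests on the fixed marginal,
which ensures that a protocol built for one attack cannot have an appreciably
negative rate under another.

\begin{proposition}
\label{prop:positive}
For any compound wiretap channel or source with fixed marginal, a finite input
alphabet, and fixed finite-dimensional systems $B$ and $E$, we have
$C(\mathcal{S})>0$ if and only if $\inf_{s\in\mathcal{S}}C(s)>0$.
\end{proposition}

\begin{proof}
One direction is immediate. Suppose that $C_{\ast}\coloneqq\inf_{s}C(s)>0$.
For a protocol of blocklength $n$, set
$h(s)\coloneqq\frac{1}{n}H(K|E^{n}T)_{s}\geq0$. We claim that if
$\frac{1}{2}\Vert\rho_{E}^{x,s}-\rho_{E}^{x,s'}\Vert_{1}\leq u$ for all $x$,
then
\begin{equation}
|h(s)-h(s')|\leq4u\log\dim E+2g(u). \label{eq:cont}
\end{equation}
As in \cite{LS09}, change the attack from $s$ to $s'$ one round at a time. In
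round $a$, let $Y$ consist of $T$ and Eve's other $n-1$ systems, and write
$H(K|E_{a}Y)=H(K|Y)+H(E_{a}|KY)-H(E_{a}|Y)$. The first term does not change,
and the continuity bound applies to the other two. Summing over the rounds
proves \eqref{eq:cont}.

Choose $u>0$ such that the right-hand side of \eqref{eq:cont} is at most
$C_{\ast}/4$. Since the dimension is finite, there are
$s_{1},\ldots,s_{M}\in\mathcal{S}$ such that every $s\in\mathcal{S}$ is within
$u$ of one of them in the above sense. By \eqref{eq:fano}, for each $s_{b}$
there is a protocol with
\begin{equation}
h_{b}(s_{b})\geq\frac{3C_{\ast}}{4},\qquad
\frac{1}{n}H(K|B^{n}T)\leq\frac{C_{\ast}}{4M}.
\end{equation}
Repeat these protocols so that they have equal blocklengths, and run them
independently on $M$ blocks. Let $U$ collect their keys and $T$ their public
variables. For each $s$, one of the numbers $h_{b}(s)$ is at least
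$C_{\ast}/2$ and the others are nonnegative. So \eqref{eq:ach} gives
$C(\mathcal{S})\geq C_{\ast}/(2M)-C_{\ast}/(4M)>0$.
\end{proof}

\section{Discussion of earlier work on known and unknown attacks}
\label{sec:history}

In QKD, bounding the key rate by that of a single compatible attack is
standard. Examples include the one-way bound of \cite{MCL06}, the
device-independent bounds of \cite{CFH21}, which invoke the max--min
inequality explicitly, and the recent two-way converse for the six-state
protocol \cite{SBE26}. Such bounds remain valid. Our result concerns how much
the method itself can lose, and we are not aware of an earlier treatment of
that question for convex sets of quantum attacks with fixed marginal.

The classical compound wiretap channel was studied in \cite{LKPS09,BBS13}.
Schaefer and Loyka \cite{SL15} gave conditions under which its capacity equals
that of its worst member. The closest negative result is due to Bjelakovi\'{c},
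Boche, and Sommerfeld \cite{BBS13}. They found convex sets of classical
channels whose secrecy capacity is positive when the sender knows the channel
and zero otherwise. Bob's channel is also uncertain in their example, and
Proposition~\ref{prop:positive} shows that this is necessary for such an
effect. For quantum sources, Boche and Jan{\ss}en \cite{BJ16} proved a
multi-letter formula for the compound key capacity under a regularity
condition. They also showed that, without this condition, it can matter
whether Alice knows her own marginal. Bergh and LaRacuente \cite{BL26}
exhibited two states from which entanglement can be distilled one-way
separately, but not by a common protocol. In each of these separations, the
uncertainty affects the systems of the legitimate parties. In
Theorem~\ref{thm:main}, Alice and Bob know their joint state exactly, and the
set of attacks is closed under flagged mixtures.

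Our proof draws on work about nonadditivity. Smith and Yard \cite{SY08} used a
flagged mixture to pass from superactivation to nonconvexity of the quantum
capacity, and Elkouss and Strelchuk \cite{ES16} proved that the private
capacity is nonconvex. Nonadditivity with classical inputs was studied in
\cite{TBR20}. Superactivation of the private capacity was established in
\cite{ZW26b,GHE26}, using the fact that a global transpose preserves entropy,
an idea that goes back to \cite{BDHM10}; see also \cite{Hir26}. Zhu and Wang
\cite{ZW26a} showed that a linear map on observables that preserves means and
does not increase second moments can certify zero private capacity.
Lemma~\ref{lem:order} below adapts their method: its case $\theta=0$ is
essentially their criterion for classical inputs, and its case $\theta=1$
covers the transpose argument. Nonconvexity by itself does not produce a gap
in \eqref{eq:maxmin}. For that we also need the trade-off of
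Proposition~\ref{prop:converse}, which must hold in the presence of Bob's
qubits. Step~2 of its proof is the familiar device of conditioning on a
suitable number of samples to reduce correlations \cite{Mon08,RT12}.

\section{Conclusion}
\label{sec:conclusion}

We have shown that a convex set of collective attacks with fixed marginal need
not contain a worst-case attack for one-way key distillation or private
communication, when Bob's system is quantum. Knowing the attack can increase
the optimal rate by an arbitrarily large factor, even for the full uncertainty
set of a prepare-and-measure scheme. A tight upper bound must therefore, in
general, test one protocol against several attacks at once.

Three questions remain open. The first is whether a gap can occur when Bob
measures each signal on arrival, as in BB84, while Eve remains quantum. Our
construction uses the noncommutativity of Bob's states. The second concerns
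two-way communication, to which our upper bounds do not apply. Indeed, if Bob
may send his indices to Alice, then the parity of his $m$ bits is nearly
secret under every attack in our example. The third is quantitative. Our
examples use many attacks and large dimensions, and we do not know how large
the ratio can be for mixtures of only two attacks.

\appendix

\section{Comparison of classical--quantum channels at every blocklength}
\label{app:order}

Equip operators with the inner product
$\langle O,O'\rangle=\Tr[O^{\dag}O']$. For a positive definite state $\omega$
and $\theta\in[0,1]$, define
\begin{equation}
\mathcal{M}_{\omega}^{\theta}(O)\coloneqq\omega^{1-\theta}O\,\omega^{\theta}.
\end{equation}
This is a positive definite operator on that inner product space, and
inequalities between such maps are meant in the sense of quadratic forms. The
maps $\mathcal{M}_{\omega}^{0}$ and $\mathcal{M}_{\omega}^{1}$ are linear in
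$\omega$. Lieb's concavity theorem \cite{Lie73} states that
$\omega\mapsto\langle O,\mathcal{M}_{\omega}^{\theta}(O)\rangle$ is concave
for every $O$ and every $\theta\in[0,1]$.

Let $\shc(w)\coloneqq\sinh(w)/w$, with $\shc(0)=1$. This function is even and
strictly increasing in $|w|$. The logarithmic mean of $a,b>0$ satisfies
\begin{equation}
\Lambda(a,b)\coloneqq\left(\int_{0}^{1}\frac{dv}{(1-v)a+vb}\right)^{-1}
=\sqrt{ab}\,\shc\!\left(\frac{1}{2}\ln\frac{a}{b}\right). \label{eq:logmean}
\end{equation}
We use the standard formula for the Hessian of the entropy (see, e.g.,
\cite{LR99}). For traceless Hermitian $Y$, with matrix entries taken in an
eigenbasis of $\omega$ with eigenvalues $\omega_{a}$,
\begin{equation}
-(\ln2)\,\frac{d^{2}}{du^{2}}H(\omega+uY)\Big|_{u=0}
=\mathcal{G}_{\omega}(Y)\coloneqq
\sum_{a,b}\frac{|Y_{ab}|^{2}}{\Lambda(\omega_{a},\omega_{b})}.
\label{eq:hessian}
\end{equation}

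\begin{lemma}
\label{lem:order}
Let $\{\beta^{c}\}_{c}$ and $\{\tau^{c}\}_{c}$ be finite families of positive
definite states. Suppose that there are $\theta\in[0,1]$ and a linear map
$\mathcal{J}$ such that, for all $c$,
\begin{equation}
\mathcal{J}^{\dag}(\tau^{c})=\beta^{c},\qquad
\mathcal{J}^{\dag}\mathcal{M}_{\tau^{c}}^{0}\mathcal{J}
\leq\mathcal{M}_{\beta^{c}}^{\theta},\qquad
\mathcal{J}^{\dag}\mathcal{M}_{\tau^{c}}^{1}\mathcal{J}
\leq\mathcal{M}_{\beta^{c}}^{1-\theta}. \label{eq:criterion}
\end{equation}
Then the two families have the property stated in
Lemma~\ref{lem:qubits}(a).
\end{lemma}

\begin{proof}
We have $\mathcal{M}_{\omega\otimes\omega'}^{\theta}
=\mathcal{M}_{\omega}^{\theta}\otimes\mathcal{M}_{\omega'}^{\theta}$, and
inequalities between positive semidefinite operators are preserved by tensor
products. So \eqref{eq:criterion} holds for the $r$-fold product states, with
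the map $\mathcal{J}^{\otimes r}$, which we again call $\mathcal{J}$.

For a distribution $p$ on strings of length $r$, let $\beta$ and $\tau$ be the
corresponding mixtures of product states. Average \eqref{eq:criterion} over
$p$. The left-hand sides are linear in the state, and the right-hand sides of
the two inequalities are concave. Hence \eqref{eq:criterion} holds for $\beta$
and $\tau$ as well. For $v\in[0,1]$, it follows that
$\mathcal{J}^{\dag}\mathcal{A}_{v}\mathcal{J}\leq\mathcal{B}_{v}$, where
\begin{equation}
\mathcal{A}_{v}\coloneqq(1-v)\mathcal{M}_{\tau}^{0}+v\mathcal{M}_{\tau}^{1},
\qquad
\mathcal{B}_{v}\coloneqq(1-v)\mathcal{M}_{\beta}^{\theta}
+v\mathcal{M}_{\beta}^{1-\theta}.
\end{equation}

A variation of $p$ that moves $\tau$ in the direction $Y$ moves $\beta$ in the
direction $Y'=\mathcal{J}^{\dag}(Y)$. Restricting a supremum to the range of
$\mathcal{J}$, we obtain
\begin{align}
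\langle Y,\mathcal{A}_{v}^{-1}Y\rangle
&=\sup_{O}\left[2\operatorname{Re}\langle O,Y\rangle
-\langle O,\mathcal{A}_{v}O\rangle\right]\\
&\geq\sup_{O}\left[2\operatorname{Re}\langle O,Y'\rangle
-\langle O,\mathcal{B}_{v}O\rangle\right]
=\langle Y',\mathcal{B}_{v}^{-1}Y'\rangle.
\end{align}
Let $\beta_{a}$ denote the eigenvalues of $\beta$. Integrating over $v$ gives
\begin{equation}
\mathcal{G}_{\tau}(Y)\geq\sum_{a,b}\frac{|Y_{ab}'|^{2}}
{\Lambda(\beta_{a}^{1-\theta}\beta_{b}^{\theta},\,
\beta_{a}^{\theta}\beta_{b}^{1-\theta})}\geq\mathcal{G}_{\beta}(Y').
\end{equation}
The second inequality follows from \eqref{eq:logmean}: the two arguments of
$\Lambda$ have product $\beta_{a}\beta_{b}$, and the logarithm of their ratio
is $(1-2\theta)\ln(\beta_{a}/\beta_{b})$.

By \eqref{eq:hessian}, the function $p\mapsto H(\tau)-H(\beta)$ is concave.
Now return to the variables of Lemma~\ref{lem:qubits}(a), and fix a value of
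the classical variable $Y$ there. Jensen's inequality, applied to the
distributions of $(c_{1},\ldots,c_{r})$ given the values of $K$, shows that
$\hat{Q}$ has at least as much mutual information with $K$ as $Q$ does.
Averaging gives $I(K;\hat{Q}|Y)\geq I(K;Q|Y)$, as required.
\end{proof}

\section{Construction of the qubit states}
\label{app:qubits}

\begin{proof}[Proof of Lemma~\ref{lem:qubits}]
Set $\theta_{j}\coloneqq j/m$ and $\varphi\coloneqq1/\shc((\ln2)/m)<1$. Fix
$\kappa>1$ such that
\begin{equation}
\kappa^{4}\left[1-\eta(1-\varphi)\right]<1. \label{eq:kappa}
\end{equation}
Let $a_{j}\coloneqq2^{1-\theta_{j}}/3$, $b_{j}\coloneqq2^{\theta_{j}}/3$, and
$z_{j}\coloneqq a_{j}+b_{j}$. Define
\begin{equation}
\beta^{c}\coloneqq
\begin{pmatrix}2/3&\nu\bar{c}\\ \nu c&1/3\end{pmatrix},\qquad
\tau_{j}^{c}\coloneqq
\begin{pmatrix}a_{j}/z_{j}&\kappa\nu\bar{c}/\sqrt{z_{j}}\\
\kappa\nu c/\sqrt{z_{j}}&b_{j}/z_{j}\end{pmatrix}.
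\end{equation}
These are positive definite states for small $\nu$. We show that (a) and (b)
hold for all sufficiently small $\nu>0$.

\emph{Property (a).} We verify \eqref{eq:criterion} with $\theta=\theta_{j}$
and the $\nu$-independent map
\begin{equation}
\mathcal{J}(O)\coloneqq\frac{2O_{00}+O_{11}}{3}\,I+\frac{\sqrt{z_{j}}}{\kappa}
\left(O_{01}|0\rangle\!\langle1|+O_{10}|1\rangle\!\langle0|\right).
\end{equation}
Direct substitution gives $\Tr[\tau_{j}^{c}\mathcal{J}(O)]=\Tr[\beta^{c}O]$,
which is the first condition. Consider the self-adjoint map
\begin{equation}
\mathcal{D}\coloneqq\mathcal{M}_{\beta^{c}}^{\theta_{j}}
-\mathcal{J}^{\dag}\mathcal{M}_{\tau_{j}^{c}}^{0}\mathcal{J}.
\end{equation}
Since $\mathcal{J}(I)=I$, we have
$\mathcal{D}(I)=\beta^{c}-\mathcal{J}^{\dag}(\tau_{j}^{c})=0$ for every $\nu$.
It thus suffices to prove positivity on the subspace
$\{O:2O_{00}+O_{11}=0\}$, which is complementary to the span of $I$. On this
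subspace, at $\nu=0$,
\begin{equation}
\langle O,\mathcal{D}(O)\rangle=\tfrac{2}{3}|O_{00}|^{2}
+\tfrac{1}{3}|O_{11}|^{2}
+(1-\kappa^{-2})\left(a_{j}|O_{01}|^{2}+b_{j}|O_{10}|^{2}\right).
\label{eq:defect}
\end{equation}
This form is positive definite, and by continuity it remains so for small
$\nu$. The third condition in \eqref{eq:criterion} is proved in the same way,
with $a_{j}$ and $b_{j}$ interchanged in \eqref{eq:defect}. There are finitely
many pairs $(j,c)$, so Lemma~\ref{lem:order} gives (a) for all small $\nu$.

\emph{Property (b).} The variable $T$ is independent of $(U,c)$, and
$c'=UTc$. Conjugating the second qubit by $\operatorname{diag}(1,\bar{T})$
replaces $c'$ by $Uc$ in each of the above families. We may therefore assume
that $T=1$.

Consider two qubits of the above form, with diagonals $(p_{0},p_{1})$ and
$(p_{0}',p_{1}')$ and off-diagonal moduli $e$ and $e'$. Both $c$ and $c^{2}$
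have mean zero. Averaging over $c$ with $c'=Uc$ thus gives the state
\begin{equation}
\operatorname{diag}(p_{0},p_{1})\otimes\operatorname{diag}(p_{0}',p_{1}')
+Uee'\left(|01\rangle\!\langle10|+|10\rangle\!\langle01|\right).
\end{equation}
The Holevo information about $U$ is an even analytic function of $ee'$ near
zero. By \eqref{eq:hessian}, it equals
\begin{equation}
\frac{(ee')^{2}}{(\ln2)\,\Lambda(p_{0}p_{1}',p_{1}p_{0}')}
+O\!\left((ee')^{4}\right).
\end{equation}
For Bob, $ee'=\nu^{2}$ and the logarithmic mean is $2/9$. For Eve,
$(ee')^{2}=\kappa^{4}\nu^{4}/(z_{j}z_{k})$, and the logarithmic mean is
$\Lambda(a_{j}b_{k},b_{j}a_{k})/(z_{j}z_{k})$. Since
$a_{j}b_{k}=\frac{2}{9}2^{\theta_{k}-\theta_{j}}$, \eqref{eq:logmean} yields
\begin{equation}
\chi=\frac{9\nu^{4}}{2\ln2}+O(\nu^{8}),\qquad
\chi_{jk}=\frac{9\nu^{4}}{2\ln2}\,
\frac{\kappa^{4}}{\shc((\theta_{j}-\theta_{k})\ln2)}+O(\nu^{8}).
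\end{equation}
For $j\neq k$, the reciprocal of the $\shc$ factor is at most $\varphi$. If
$\max_{j}t_{j}\leq1-\eta$, then
$\sum_{j\neq k}t_{j}t_{k}=1-\sum_{j}t_{j}^{2}\geq\eta$. Hence, uniformly in
such $t$,
\begin{equation}
\chi-\sum_{j,k}t_{j}t_{k}\chi_{jk}\geq\frac{9\nu^{4}}{2\ln2}
\left(1-\kappa^{4}\left[1-\eta(1-\varphi)\right]\right)-O(\nu^{8}).
\end{equation}
By \eqref{eq:kappa}, the right-hand side is positive for small $\nu>0$. Fix
such a $\nu$ for which (a) also holds, and let $\gamma$ be this lower bound.
\end{proof}

\section{Channels determined by states with equal marginals}
\label{app:rigid}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Each $\mathcal{N}_{t}$ agrees with $\mathcal{N}_{1}$ on $\mathcal{V}$.
Conversely, suppose that $\mathcal{N}$ does.

For every pure state $\psi_{B}$, the state $\psi_{B}\otimes\pi$ lies in
$\mathcal{V}$ and is mapped to $\psi_{B}\otimes\pi_{R}$. So each Kraus
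operator of $\mathcal{N}$ maps all vectors $|\psi\rangle\otimes|w\rangle$ into
$|\psi\rangle\otimes R$. An operator on $B$ that has every vector as an
eigenvector is a scalar, and so each Kraus operator is $I_{B}$ tensored with
an operator on the other registers. Thus
$\mathcal{N}=\operatorname{id}_{B}\otimes\mathcal{N}'$. Testing on operators
$\pi_{B}\otimes Y$ shows that $\mathcal{N}'$ satisfies the hypothesis with $B$
trivial. We may therefore assume that $B$ is trivial.

Work in the real space of Hermitian operators. The orthogonal complement of
$\mathcal{V}$ consists of the sums $\sum_{j}(O_{j})_{A_{j}}$ with
$\sum_{j}O_{j}=0$, where the subscript indicates the register acted on. Since
$\mathcal{N}^{\dag}(O)-O_{A_{1}}$ lies in this complement, there are linear
maps $\Phi_{j}$ on the Hermitian operators on $R$ with
\begin{equation}
\mathcal{N}^{\dag}(O)=\sum_{j}\Phi_{j}(O)_{A_{j}},\qquad
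\sum_{j}\Phi_{j}(O)=O. \label{eq:onebody}
\end{equation}

Let $P\neq0,I$ be a projection, and let $t_{j}(P)\geq0$ be the difference
between the largest and smallest eigenvalues of $\Phi_{j}(P)$. The terms in
the first sum in \eqref{eq:onebody} act on different registers, and
$0\leq\mathcal{N}^{\dag}(P)\leq I$. Hence $\sum_{j}t_{j}(P)\leq1$. On the
other hand, for unit vectors $u$ in the range of $P$ and $v$ in its kernel,
\begin{equation}
\sum_{j}\left[\langle u|\Phi_{j}(P)|u\rangle
-\langle v|\Phi_{j}(P)|v\rangle\right]=1.
\end{equation}
The $j$th term is at most $t_{j}(P)$, and so it must equal $t_{j}(P)$. Every
such $u$ is therefore a top eigenvector of $\Phi_{j}(P)$, and every such $v$
is a bottom eigenvector. It follows that
$\Phi_{j}(P)=t_{j}(P)P+q_{j}(P)I$ for some real $q_{j}(P)$, with
$\sum_{j}t_{j}(P)=1$ and $\sum_{j}q_{j}(P)=0$.

Applying this to $P$ and $I-P$ shows that $\Phi_{j}(I)$ commutes with every
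projection, so it is a multiple of $I$. Thus $\Phi_{j}$ induces a linear map
on Hermitian operators modulo $I$, and each $t_{j}(P)$ is one of its finitely
many eigenvalues. The function $t_{j}(P)$ is continuous, and the set of
rank-one projections is connected, so it takes a constant value $t_{j}$ on
that set. We conclude that $\mathcal{N}^{\dag}(P)=\sum_{j}t_{j}P_{A_{j}}$ for
all rank-one projections $P$. These span all operators on $R$, and hence
$\mathcal{N}=\mathcal{N}_{t}$.
\end{proof}

\end{document}
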